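# Optimal Rates of Variable Clamping for Optimization-Based Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Clamping variables is known never to worsen the L-FIELD and Perturb-and-MAP upper bounds on the partition function. We determine how much of the error it must remove. For every binary log-supermodular model on $n$ variables, clamping $k$ random variables removes on average an $\Omega(k^2/n^2)$ fraction of the log-partition error of L-FIELD. This rate is optimal, and for $1\ll k\ll n$ the worst-case fraction is $(1+o(1))k^2/n^2$. For Perturb-and-MAP on arbitrary binary models, the worst-case fraction is $\Theta\big(k/(n(n-k+1))\big)$. Neither guarantee depends on the order or the strength of the interactions, and no adaptive choice of the variables improves the order of either rate.

## 1 Introduction

We study distributions $P(x)=\exp(-F(x))/\mathcal Z(F)$ on $\{0,1\}^V$, where $V=\{1,\dots,n\}$, $n\ge2$, and the energy $F$ is real-valued. Vectors are identified with subsets of $V$. The model is *log-supermodular* if $F$ is submodular, that is, if $F(x\vee x')+F(x\wedge x')\le F(x)+F(x')$ for all $x,x'$. Such energies can be minimized efficiently. L-FIELD [1, 2] and Perturb-and-MAP [3, 4] use minimization to produce upper bounds on $\mathcal Z$, denoted by $\widehat{\mathcal Z}_U$ and $\widehat{\mathcal Z}_P$.

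Either bound $\widehat{\mathcal Z}$ can be combined with *clamping*. For $S\subseteq V$ and $y\in\{0,1\}^S$, let $F_y$ be the energy of the remaining variables when $x_S=y$. Define the error after clamping, the initial error, and the gain by

$$\Delta(S)=\log\sum_{y\in\{0,1\}^S}\widehat{\mathcal Z}(F_y)-\log\mathcal Z(F),\qquad \Delta=\Delta(\emptyset),\qquad g(S)=\Delta-\Delta(S).$$

We write $g_i=g(\{i\})$, and $\bar g_k$ for the average of $g(S)$ over all sets of size $k$. More generally, a *clamping tree* chooses each variable according to the values already fixed. Its bound is the sum of the bounds at its leaves, and its gain is defined in the same way.

Weller and Jebara [5] and Weller and Domke [6] analyzed clamping for the Bethe, mean-field and tree-reweighted approximations. Our starting point is the work of Zhao, Djolonga, Tschiatschek and Krause [7]. They proved $g(S)\ge0$ for L-FIELD on log-supermodular models and for Perturb-and-MAP on binary models. They later extended this to general multi-label models [8], and Balog et al. [9] proved it for the Fréchet and Weibull bounds. The Gumbel case also underlies the sampler of Hazan, Maji and Jaakkola [10]. These results give the sign of the gain, but do not compare it with the error $\Delta$.

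Quantitative results are known for related questions. Jain, Koehler and Risteski [11] condition on random variables to bound the additive error of mean field and of convex hierarchies by a norm of the interactions. Liu and Yin [12] give a subexponential approximation algorithm for #BIS. To our knowledge, no earlier result guarantees that clamping removes a model-independent fraction of the error of either bound in [7]. We prove such guarantees under the same hypotheses as the two main theorems of [7], and show that their rates are optimal.

## 2 Clamping with L-FIELD

Let $F$ be submodular with $F(0)=0$, and let $B(F)=\{s: s\cdot x\le F(x)\ \forall x,\ s\cdot\mathbf 1=F(\mathbf 1)\}$ be its base polytope. Then

$$\log\widehat{\mathcal Z}_U(F)=\min_{s\in B(F)}\sum_i\log(1+e^{-s_i}).$$

For unnormalized energies, $\widehat{\mathcal Z}_U(F)=e^{-F(0)}\widehat{\mathcal Z}_U(F-F(0))$. From now on $s$ is the minimizer. The L-FIELD marginals are $q_i=\sigma(-s_i)$, where $\sigma(t)=1/(1+e^{-t})$.

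We use the known fact that $s$ is the minimum-norm point of $B(F)$ and that its sublevel sets are tight [2, 13, 14]. That is, the nonnegative submodular function

$$G(x)=F(x)-s\cdot x$$

vanishes on $\{i:s_i<t\}$ for every $t$. Let $z$ be a single logistic variable, with distribution function $\sigma$. It satisfies $\mathbb E(z-t)_+=\log(1+e^{-t})$, an identity that Shpakova and Bach [15] used to compare the two bounds. Tightness gives $\max_x(z|x|-F(x))=\sum_i(z-s_i)_+$. Hence, for every submodular energy, normalized or not,

$$\log\widehat{\mathcal Z}_U(F)=\mathbb E_z\max_x\big(z|x|-F(x)\big).\tag{1}$$

Put $\omega_j(z,1)=(s_j-z)_+$ and $\omega_j(z,0)=(z-s_j)_+$, so that $(z-s_j)b=(z-s_j)_+-\omega_j(z,b)$ for $b\in\{0,1\}$. Define

$$\ell_S(y;z)=\min_{x:\,x_S=y}\Big(G(x)+\sum_{j\notin S}\omega_j(z,x_j)\Big)\ge0,\qquad \ell_S(y)=\mathbb E_z\,\ell_S(y;z).$$

Let $Y$ have independent coordinates with $\Pr(Y_i=1)=q_i$. Applying (1) to $F_y$ yields

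$$\widehat{\mathcal Z}_U(F_y)=\widehat{\mathcal Z}_U(F)\Pr(Y_S=y)\,e^{-\ell_S(y)}.\tag{2}$$

In particular,

$$g(S)=-\log\mathbb E\,e^{-\ell_S(Y_S)},\qquad \Delta=-\log\mathbb E\,e^{-G(Y)}.\tag{3}$$

The monotonicity theorem of [7] corresponds to $\ell_S\ge0$. We prove the following.

**Theorem 2.1.** *There are positive constants $c$, $K_\varepsilon$ and $c_\eta$, depending only on their subscripts, such that L-FIELD satisfies the following on every binary log-supermodular model.*

*(a) For $1\le k\le n$, we have $\bar g_k\ge c\,(k/n)^2\,\Delta$.*

*(b) For $2\le k\le n$ and $\varepsilon>0$,*

$$\Delta\le\Big((1+\varepsilon)\frac{n(n-1)}{k(k-1)}+K_\varepsilon\frac nk\Big)\,\bar g_k .$$

*Thus $\bar g_k\ge(1-o(1))(k/n)^2\Delta$, uniformly over all models, when $k\to\infty$ and $k/n\to0$.*

*(c) Let $\eta>0$. If all $q_i\le1-\eta$, or if all $q_i\ge\eta$, then $\bar g_k\ge c_\eta\,(k/n)\,\Delta$ for $1\le k\le n$.*

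The proof is in §6.1 and §6.2. The main difficulty is the minimum in $\ell_S$: after clamping, L-FIELD re-optimizes the free variables, which can hide arbitrarily large values of $G$. We show that this costs only a constant factor in (3). The exponent two arises because $G$ has diminishing returns separately in the variables added to a level set and in those removed from it.

**Variable order selection.** Theorem 2.1 applies to uniformly random selection. By Proposition 4.1 below, no selection rule has a better worst-case order, including the adaptive rule `BranchMaxRange` of [7]. For $\sqrt n\ll k\ll n$, no rule has a better leading constant either. Such rules can still do much better on particular models, as the experiments in [7] show.

## 3 Clamping with Perturb-and-MAP

Now let $F$ be arbitrary, and let $\mathbf z$ have independent logistic coordinates. The bound is

$$\log\widehat{\mathcal Z}_P(F)=\mathbb E\,\Phi(\mathbf z),\qquad \Phi(\mathbf z)=\max_x\big(\mathbf z\cdot x-F(x)\big).$$

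As in [7], our statements concern this exact expectation. Let $X$ be the almost surely unique maximizer, and put

$$\Phi_i^b=\max_{x:\,x_i=b}\big(\mathbf z_{-i}\cdot x_{-i}-F(x)\big),\qquad T_i=\Phi_i^0-\Phi_i^1 .$$

Then $\Phi=\Phi_i^0+(z_i-T_i)_+$ and $X_i=\mathbb 1[z_i>T_i]$. The threshold $T_i$, which is independent of $z_i$, also appears in the proof in [7].

We compare $X$ with the vector obtained by replacing each threshold by its mean. For Perturb-and-MAP, define

$$\theta_i=\mathbb E\,T_i,\qquad Y_i=\mathbb 1[z_i>\theta_i],\qquad D_i=|z_i-T_i|\,\mathbb 1[X_i\ne Y_i].$$

The maximum subject to $x_i=Y_i$ equals $\Phi-D_i=\Phi_i^0+Y_i(z_i-T_i)$. Its expectation is $\mathbb E\Phi_i^0+\log(1+e^{-\theta_i})=\log(e^{\mathbb E\Phi_i^0}+e^{\mathbb E\Phi_i^1})$, the logarithm of the clamped bound. Therefore

$$g_i=\mathbb E\,D_i.\tag{4}$$

We show that if all the $D_i$ are small, then the original bound is already accurate.

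**Theorem 3.1.** *On every binary model, Perturb-and-MAP satisfies*

$$\sum_{i=1}^n\big(1-e^{-g_i}\big)\ \ge\ \frac{\Delta(1+\Delta)}{18\,n}.\tag{5}$$

*Moreover, for $1\le k\le n$,*

$$\Delta-\bar g_k\le\frac{\Delta}{1+\dfrac{(1+\Delta)\,k}{18\,n(n-k+1)}},\qquad\text{and hence}\qquad \bar g_k\ge\frac{k}{19\,n(n-k+1)}\,\Delta.\tag{6}$$

The proof is in §6.3. The left side of (5) involves only $2n+1$ Perturb-and-MAP bounds, so (5) also turns these upper bounds into a lower bound on $\mathcal Z$.

## 4 Worst-Case Models

Two families show that the rates cannot be improved. The proofs are in §6.4.

– *Two groups.* Split $V$ into $A$ and $C$ with $|A|=\lfloor n/2\rfloor$. Let $N_A(x)$ count the zeros in $A$, and let $N_C(x)$ count the ones in $C$. For $\delta\in(0,\frac12)$, set $s_j=\log\frac{1-\delta}{\delta}$ on $C$ and $s_j=-\log\frac{1-\delta}{\delta}$ on $A$. For $\lambda,h>0$, take

$$F(x)=s\cdot x+\lambda\min(N_A(x),h)\min(N_C(x),h).$$

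– *Parity.* Take $F(x)=4$ if $|x|$ is odd, and $F(x)=0$ otherwise.

**Proposition 4.1.** *The two-group models are log-supermodular and have L-FIELD error $\Delta>0$.*

*(a) For every $n$ and $\varepsilon>0$ there is such a model on which, for all $k$, every set of size $k$ has gain at most $(1+\varepsilon)\frac{k(k+4)}{n^2-1}\Delta$, and every tree of depth at most $k$ has gain at most $(1+\varepsilon)\frac{2k(k+1)}{n^2-1}\Delta$.*

*(b) As $n\to\infty$, there are such models on which every tree of depth at most $k$ has gain at most $(1+o(1))\big(k^2/n^2+3k/n^{3/2}\big)\Delta$.*

**Proposition 4.2.** *For Perturb-and-MAP on the parity model, $\Delta\ge1/6$, and every tree of depth at most $k$ has gain at most $\frac{12k}{n(n-k+1)}\Delta$. For $r$ independent parity blocks of size $n/r\ge2$, we have $r/6\le\Delta\le r\log2$ and $g_i\le72\Delta^2/n^2$ for all $i$.*

The second statement shows that the term $\Delta^2$ in (5) also has the right order.

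## 5 Conclusion

In the worst case, $k$ clamps remove a fraction $\Theta(k^2/n^2)$ of the L-FIELD error on binary log-supermodular models, and a fraction $\Theta(k/(n(n-k+1)))$ of the Perturb-and-MAP error on binary models. We have not treated multi-label models. It also remains open whether log-supermodularity improves the rate for Perturb-and-MAP.

## References

[1] J. Djolonga and A. Krause. "From MAP to Marginals: Variational Inference in Bayesian Submodular Models". *NIPS*. 2014.

[2] J. Djolonga and A. Krause. "Scalable Variational Inference in Log-supermodular Models". *ICML*. 2015.

[3] G. Papandreou and A. L. Yuille. "Perturb-and-MAP Random Fields: Using Discrete Optimization to Learn and Sample from Energy Models". *ICCV*. 2011.

[4] T. Hazan and T. Jaakkola. "On the Partition Function and Random Maximum A-Posteriori Perturbations". *ICML*. 2012.

[5] A. Weller and T. Jebara. "Clamping Variables and Approximate Inference". *NIPS*. 2014.

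[6] A. Weller and J. Domke. "Clamping Improves TRW and Mean Field Approximations". *AISTATS*. 2016.

[7] J. Zhao, J. Djolonga, S. Tschiatschek, and A. Krause. "Variable Clamping for Optimization-Based Inference". *NIPS workshop paper*. 2016.

[8] J. Zhao, J. Djolonga, S. Tschiatschek, and A. Krause. "Improving Optimization-Based Approximate Inference by Clamping Variables". *UAI*. 2017.

[9] M. Balog, N. Tripuraneni, Z. Ghahramani, and A. Weller. "Lost Relatives of the Gumbel Trick". *ICML*. 2017.

[10] T. Hazan, S. Maji, and T. Jaakkola. "On Sampling from the Gibbs Distribution with Random Maximum A-Posteriori Perturbations". *NIPS*. 2013.

[11] V. Jain, F. Koehler, and A. Risteski. "Mean-field Approximation, Convex Hierarchies, and the Optimality of Correlation Rounding: A Unified Perspective". arXiv:1808.07226 (2018).

[12] J. Liu and Y. Yin. "Approximating #BIS in $\exp(\widetilde O(n^{1/3}))$ Time". arXiv:2611.06657 (2026).

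[13] S. Fujishige. *Submodular Functions and Optimization*. 2nd ed. 2005.

[14] F. Bach. "Learning with Submodular Functions: A Convex Optimization Perspective". *Foundations and Trends in Machine Learning* 6 (2013).

[15] T. Shpakova and F. Bach. "Parameter Learning for Log-supermodular Distributions". arXiv:1608.05258 (2016).

[16] R. Ahlswede and D. E. Daykin. "An Inequality for the Weights of Two Families of Sets, Their Unions and Intersections". *Z. Wahrsch. Verw. Gebiete* 43 (1978).

[17] C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre. "Correlation Inequalities on Some Partially Ordered Sets". *Comm. Math. Phys.* 22 (1971).

[18] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. 2013.

[19] N. Ruozzi. "The Bethe Partition Function of Log-supermodular Graphical Models". *NIPS*. 2012.

[20] U. Feige, V. Mirrokni, and J. Vondrák. "Maximizing Non-monotone Submodular Functions". *SIAM J. Comput.* 40 (2011).

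[21] J. Vondrák. "A Note on Concentration of Submodular Functions". arXiv:1005.2791 (2010).

[22] S. Maji, T. Hazan, and T. Jaakkola. "Active Boundary Annotation Using Random MAP Perturbations". *AISTATS*. 2014.

## 6 Appendix

We use three classical inequalities.

- **Four functions** [16]. If nonnegative functions on a Boolean cube satisfy $f_1(x)f_2(x')\le f_3(x\vee x')f_4(x\wedge x')$ for all $x,x'$, then $\sum f_1\sum f_2\le\sum f_3\sum f_4$. Ruozzi [19] applied inequalities of this type to the Bethe approximation.
- **FKG** [17]. Under a log-supermodular distribution, decreasing events $E_j$ satisfy $\Pr(\bigcap_jE_j)\ge\prod_j\Pr(E_j)$.
- **Efron–Stein** [18]. A square-integrable function $\Psi$ of independent variables satisfies $\operatorname{Var}\Psi\le\sum_i\mathbb E\operatorname{Var}(\Psi\mid\mathbf z_{-i})$.

### 6.1 Proof of Theorem 2.1

We use the notation of §2, and write $\Lambda(H)=-\log\mathbb E\,e^{-H(Y)}$ and $\rho_k=\frac{k(k-1)}{n(n-1)}$. The functional $\Lambda$ is monotone, and Jensen's inequality gives $\Lambda(pH)\ge p\Lambda(H)$ for $p\in[0,1]$. We state four lemmas here and prove them in §6.2.

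The first is a free-energy version of the sampling lemmas of Feige, Mirrokni and Vondrák [20].

**Lemma 6.1.** *Let $H\ge0$ be submodular, let $o\in\{0,1\}^V$, and put $W(S)=-\log\mathbb E\,e^{-H(Y_S,\,o_{V\setminus S})}$. The average of $W$ over sets of size $k$ is at least $\rho_k\Lambda(H)$. If $o$ is constant, it is at least $(k/n)\Lambda(H)$.*

The second controls the re-optimization. Let $t\in\mathbb R$ and $d\ge2$, and let $I\subseteq V$ satisfy $s_j\ge t+d$ for all $j\in I$. Define

$$H^\uparrow(v)=\min\Big\{H(x)+\sum_{j\in I}(s_j-t)(x_j-v_j):\ x\ge v,\ x_{V\setminus I}=v_{V\setminus I}\Big\}.$$

If instead $-s_j\ge t+d$ on $I$, define $H^\downarrow$ in the same way, with $x\le v$ and costs $(-s_j-t)(v_j-x_j)$.

**Lemma 6.2.** *If $H$ is nonnegative and submodular, then so is $H^\uparrow$, and $\Lambda(H)\le\kappa(t,d)\Lambda(H^\uparrow)$. Here $\kappa(t,d)<\infty$ depends only on $t$ and $d$, and $\kappa(t,d)\to1$ as $d\to\infty$ for fixed $t$. The same holds for $H^\downarrow$.*

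The third separates the variables with extreme marginals from the others. For a partition $V=A\cup M\cup C$, write $x=(x_A,x_M,x_C)$ and put

$$G_0(x)=\min_{\zeta\in\{0,1\}^M}G(x_A,\zeta,x_C),\qquad G_1(x)=G(1,x_M,x_C),\qquad G_2(x)=G(x_A,x_M,0).$$

These functions are nonnegative and submodular.

**Lemma 6.3.** $\Lambda(G)\le\Lambda(G_0)+\Lambda(G_1)+\Lambda(G_2)$.

The last is needed only for $k=1$.

**Lemma 6.4.** *For $i\ne j$, we have $1-e^{-g(\{i,j\})}\le6(g_i+g_j)$.*

*Proof of Theorem 2.1.* Fix $a>0$ and $d\ge2$, set $L=a+d$, and take

$$A=\{j:s_j<-L\},\qquad M=\{j:-L\le s_j<L\},\qquad C=\{j:s_j\ge L\}.$$

Then $G$ vanishes on the sets $A$ and $A\cup M$.

We use the following observation three times. Suppose that $H\ge0$, and that $\ell_S(y;z)\ge H(y,o_{V\setminus S})$ for all $S$, all $y$, and all $z$ in an event of probability $p$. Then $\ell_S(y)\ge pH(y,o_{V\setminus S})$. By (3), $g(S)\ge pW(S)$, with $W$ as in Lemma 6.1.

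*The term $G_0$.* Let $H=(G_0^\uparrow)^\downarrow$, where both operations use $t=a$, the first on $I=C$ and the second on $I=A$. Let $o$ be the indicator of $A$, and put $v=(y,o_{V\setminus S})$.

Every $x$ with $x_S=y$ satisfies $x_C\ge v_C$, $x_A\le v_A$ and $G(x)\ge G_0(x_A,v_M,x_C)$. If $|z|\le a$, then $\omega_j(z,1)\ge s_j-a$ on $C$ and $\omega_j(z,0)\ge-s_j-a$ on $A$. Hence $\ell_S(y;z)\ge H(v)$ on the event $|z|\le a$, which has probability $\tanh(a/2)$. Lemma 6.1 and two applications of Lemma 6.2 give

$$\bar g_k\ge\frac{\tanh(a/2)}{\kappa(a,d)^2}\,\rho_k\,\Lambda(G_0).\tag{7}$$

*The terms $G_1$ and $G_2$.* Since $G\ge0$ vanishes on $A$, submodularity gives $G_1(x)=G(x\vee\mathbf 1_A)\le G(x)$. Form $G_1^\uparrow$ on $I=M\cup C$ with $t=-L-2$, noting that $s_j\ge t+2$ on $I$. For $z\le t$ we have $\omega_j(z,1)\ge s_j-t$ on $I$. As $G_1$ does not depend on $x_A$, it follows that $\ell_S(y;z)\ge G_1^\uparrow(y,0_{V\setminus S})$.

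Symmetrically, $G_2(x)=G(x\wedge\mathbf 1_{A\cup M})\le G(x)$. With $I=A\cup M$ and the same $t$, we get $\ell_S(y;z)\ge G_2^\downarrow(y,1_{V\setminus S})$ for $z\ge-t$. In both cases $o$ is constant, so

$$\bar g_k\ge\frac{\sigma(-L-2)}{\kappa(-L-2,2)}\,\frac kn\,\max\{\Lambda(G_1),\Lambda(G_2)\}.\tag{8}$$

*Part (b).* Choose $a$, and then $d$, so that $\kappa(a,d)^2/\tanh(a/2)\le1+\varepsilon$. Since $\Delta=\Lambda(G)$, the claim follows from Lemma 6.3, (7) and (8).

*Part (c).* If $L$ is large enough in terms of $\eta$, then $A$ or $C$ is empty. So $G_1=G$ or $G_2=G$, and (8) is the claim.

*Part (a).* For $k\ge2$, use (b) with $\varepsilon=1$, together with $1/\rho_k\le2n^2/k^2$ and $n/k\le n^2/k^2$.

For $k=1$, suppose first that all $g_i\le1/24$. Lemma 6.4 and the bound $-\log(1-u)\le2u$ on $[0,\frac12]$ give $\bar g_2\le24\bar g_1$, so the claim follows from the case $k=2$. Otherwise $\bar g_1\ge1/(24n)$. By (1), $\log\widehat{\mathcal Z}_U\le n\log2-\min F$, so $\Delta\le n\log2$. Hence $\bar g_1\ge\Delta/(24n^2)$. □

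### 6.2 Proofs of the Lemmas

Order three symbols by $0<*<1$. For $\xi\in\{0,*,1\}^V$, let $Y^\xi$ be obtained from $\xi$ by replacing each $*$ with the corresponding coordinate of $Y$. Put $H[\xi]=-\log\mathbb E\,e^{-H(Y^\xi)}$.

Suppose that $H_1(x)+H_2(x')\ge H_3(x\vee x')+H_4(x\wedge x')$ for all binary $x,x'$. We claim that

$$H_1[\xi]+H_2[\xi']\ge H_3[\xi\vee\xi']+H_4[\xi\wedge\xi']\qquad\text{for all }\xi,\xi'.\tag{9}$$

To see this, let $Q^\xi$ be the law of $Y^\xi$. Then

$$Q^\xi(x)Q^{\xi'}(x')\le Q^{\xi\vee\xi'}(x\vee x')\,Q^{\xi\wedge\xi'}(x\wedge x').$$

Indeed, assume the left side is nonzero and compare the factors at coordinate $j$. They agree if $\xi_j=\xi'_j$. If $\xi_j>\xi_j'$, then $x_j\ge x_j'$ and they again agree. The remaining case is symmetric. The four functions theorem now gives (9). In particular, if $H$ is nonnegative and submodular, then so is $H[\cdot]$.

*Proof of Lemma 6.1.* Let $V_b=\{j:o_j=b\}$. We have $W(S)=H[*_S,o_{V\setminus S}]\ge0$. By (9), $W$ is submodular in $S\cap V_0$ when $S\cap V_1$ is fixed, and vice versa.

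For a nonnegative submodular function on an $m$-element set, the average over subsets of size $l$ is concave in $l$. This follows by averaging the submodular inequality for $T\cup\{i\}$ and $T\cup\{j\}$. The average is therefore at least $l/m$ times the value at the full set. This settles the case of constant $o$, since $k/n\ge\rho_k$.

Otherwise, condition on $k_b=|S\cap V_b|$ and apply the same bound in each part. The conditional average is at least $\frac{k_0k_1}{|V_0||V_1|}W(V)$. Finally, $\mathbb E[k_0k_1]=\rho_k|V_0||V_1|$ and $W(V)=\Lambda(H)$. □

*Proof of Lemma 6.2.* Complementing all variables preserves submodularity and negates $s$, so it suffices to treat $H'=H^\uparrow$. Put $w_j=s_j-t\ge d$ for $j\in I$. Clearly $0\le H'\le H$. The feasible pairs $(x,v)$ are closed under $\vee$ and $\wedge$, and the added cost is modular, so $H'$ is submodular.

For $j\in I$, the increment $H'(v_{-j},1)-H'(v_{-j},0)$ is at least $-w_j$, because a point feasible for $(v_{-j},1)$ is feasible for $(v_{-j},0)$ at extra cost $w_j$. Let $R_j$ be the event that the increment equals $-w_j$. It depends only on $v_{-j}$, and it is increasing by submodularity.

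If $H'(v)<H(v)$, then a minimizer has $x_j>v_j$ for some $j\in I$. This minimizer is feasible for $(v_{-j},1)$ at a cost lower by $w_j$, so $v\in R_j$. Thus

$$H'(v)=H(v)\quad\text{unless }v_j=0\text{ and }v\in R_j\text{ for some }j\in I.\tag{10}$$

Let $\mu(v)\propto\Pr(Y=v)e^{-H'(v)}$, which is log-supermodular, and set

$$u=\sigma(-t),\qquad\tau=\sigma(-t-1),\qquad\bar q=\sigma(-t-d).$$

Then $q_j\le\bar q<\tau<u$ on $I$. On $R_j$, the conditional odds of $v_j=1$ given $v_{-j}$ are $e^{-s_j+w_j}=e^{-t}$, so the conditional probability is $u$. We exclude the exceptions in (10) by fixing some variables to one and avoiding $R_j$ for the others.

*Fixing variables.* Start from $J=\emptyset$. While some $j\in I\setminus J$ has $\mu(v_j=1\mid v_J=1)>\tau$, add it to $J$. For the final $J$, put

$$\nu=\mu(\,\cdot\mid v_J=1),\qquad\Lambda_J=-\log\mathbb E\big[e^{-H'(Y)}\mid Y_J=1\big]\ge0.$$

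We have $\tau^{|J|}\le\mu(v_J=1)=\Pr(Y_J=1)\,e^{\Lambda(H')-\Lambda_J}$. Hence

$$|J|\log(\tau/\bar q)+\Lambda_J\le\Lambda(H').\tag{11}$$

*Avoiding the other events.* For $j\in I\setminus J$, the stopping rule gives $u\,\nu(R_j)\le\nu(v_j=1)\le\tau$. By FKG and the inequality $-\log(1-p)\le p/(1-p)$,

$$-\log\nu\Big(\bigcap_{j\in I\setminus J}R_j^c\Big)\le\frac u{u-\tau}\sum_{j\in I\setminus J}\nu(R_j).\tag{12}$$

We bound the sum using the self-bounding property of submodular functions (cf. [21]). Let $N(v)=\{j\in I\setminus J:v_j=0,\ v\in R_j\}$. Submodularity gives $0\le H'(v\vee\mathbf 1_{N(v)})\le H'(v)-d|N(v)|$. Therefore

$$(1-u)\sum_{j\in I\setminus J}\nu(R_j)=\mathbb E_\nu|N|\le\frac{\mathbb E_\nu H'}{d}\le\frac{\Lambda_J}{d}.\tag{13}$$

The last step holds because $\Lambda_J-\mathbb E_\nu H'$ is the Kullback–Leibler divergence of $\nu$ from the law of $Y$ given $Y_J=1$.

By (10),

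$$e^{-\Lambda(H)}\ge e^{-\Lambda(H')}\,\mu(v_J=1)\,\nu\Big(\bigcap_{j\in I\setminus J}R_j^c\Big).$$

With (12) and (13), this gives

$$\Lambda(H)\le\Lambda(H')+|J|\log\frac1\tau+\frac{u\,\Lambda_J}{(u-\tau)(1-u)d}.$$

By (11), the lemma holds with

$$\kappa(t,d)=1+\max\Big\{\frac{\log(1/\tau)}{\log(\tau/\bar q)},\ \frac{u}{(u-\tau)(1-u)d}\Big\}.$$

For fixed $t$, both terms in the maximum tend to zero as $d\to\infty$. □

*Proof of Lemma 6.3.* Define two more functions of a binary vector:

$$G_3(x)=\min_{\zeta\in\{0,*\}^M}G[x_A,\zeta,x_C],\qquad G_4(x)=G[x_A,*,x_C].$$

If $\zeta\in\{0,1\}^M$, then $\zeta\wedge*\in\{0,*\}^M$. If $\zeta\in\{0,*\}^M$, then $\zeta\vee*=*$. Since $G[\cdot]$ is nonnegative and submodular, it follows that

$$G_0(x)+G_4(x')\ge G_3(x\wedge x'),\qquad G_3(x)+G_4(x')\ge G_4(x\vee x').$$

Apply (9) to each inequality, taking the missing function to be zero:

$$G_0[*,*,*]+G_4[1,*,*]\ge G_3[*,*,*],\qquad G_3[*,*,*]+G_4[*,*,0]\ge G_4[*,*,*].$$

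Add these two inequalities. The result is the claim, because $G_4[1,*,*]=\Lambda(G_1)$, $G_4[*,*,0]=\Lambda(G_2)$ and $G_4[*,*,*]=\Lambda(G)$. □

*Proof of Lemma 6.4.* Abbreviate $\ell_{\{i\}}$ and $\ell_{\{i,j\}}$ to $\ell_i$ and $\ell_{ij}$, and write $\bar\ell=\min(\ell,1)$. Both $G(x\vee x')$ and $G(x\wedge x')$ are at most $G(x)+G(x')$.

Let $x$ and $x'$ attain $\ell_i(b;z)$ and $\ell_j(b;z)$. Use $x\vee x'$ if $b=1$, and $x\wedge x'$ if $b=0$. This point is feasible for $\ell_{ij}(b,b;z)$. Each of its coordinates agrees with $x$ or $x'$, so its $\omega$-cost is at most the sum of theirs. Hence $\bar\ell_{ij}(b,b)\le\bar\ell_i(b)+\bar\ell_j(b)$.

For unequal labels we claim that

$$\bar\ell_{ij}(0,1)\le\bar\ell_i(0)+\bar\ell_j(1)+\frac{e\,\bar\ell_j(1)}{1-q_i}.\tag{14}$$

We may assume that the last term is less than one, in which case $\bar\ell_j(1)=\ell_j(1)$. Since $\Pr(z<s_i-1)=\sigma(s_i-1)\ge(1-q_i)/e$, there is $z_0<s_i-1$ with

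$$\ell_j(1;z_0)\le\frac{e\,\ell_j(1)}{1-q_i}<1.$$

Its minimizer $x^0$ has $x^0_j=1$. It also has $x^0_i=0$, because $\omega_i(z_0,1)>1$.

For any $z$, let $x$ and $x'$ attain $\ell_i(0;z)$ and $\ell_j(1;z)$. The point $x\vee(x'\wedge x^0)$ is feasible for $\ell_{ij}(0,1;z)$, and each of its coordinates agrees with $x$ or $x'$. Thus $\ell_{ij}(0,1;z)\le\ell_i(0;z)+\ell_j(1;z)+G(x^0)$. Averaging over $z$ and using $G(x^0)\le\ell_j(1;z_0)$ proves (14).

The same bound holds with $i$ and $j$ exchanged. Averaging over $(Y_i,Y_j)$ gives $\mathbb E\bar\ell_{ij}\le(1+e)(\mathbb E\bar\ell_i+\mathbb E\bar\ell_j)$. To finish, use (3), the bounds $(1-e^{-1})\bar\ell\le1-e^{-\ell}\le\bar\ell$ and $1-e^{-g}\le g$, and $(1+e)/(1-e^{-1})<6$. □

### 6.3 Proof of Theorem 3.1

We use the notation of §3. The theorem follows from two estimates, one suited to large errors and one to small errors.

**Lemma 6.5.** $\Delta\le2\sum_i\sqrt{\min(g_i,1)}$.

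**Lemma 6.6.** $1-e^{-\Delta}\le(3n+4)\sum_ig_i$.

*Proof of Theorem 3.1.* Put $\Gamma=\sum_i\min(g_i,1)$. Lemma 6.5 and Cauchy–Schwarz give $\Delta^2\le4n\Gamma$. We also have $1-e^{-\Delta}\le5n\Gamma$: this is trivial if some $g_i\ge1$, and otherwise follows from Lemma 6.6 and $n\ge2$. Since $\Delta\le1-e^{-\Delta}+\Delta^2/2$,

$$\Delta+\Delta^2\le11n\Gamma\le\frac{11n}{1-e^{-1}}\sum_i(1-e^{-g_i})\le18n\sum_i(1-e^{-g_i}).$$

This is (5). It also holds for a model with one variable, where $\Delta=0$.

Now fix $S$ with $m=n-|S|\ge1$, and draw $y$ with probability proportional to $\widehat{\mathcal Z}_P(F_y)$. Let $\Delta^y$ and $g_i^y$ be the error and the gains of the model $F_y$. For $i\notin S$,

$$\Delta(S)-\Delta(S\cup\{i\})=-\log\mathbb E_y\,e^{-g_i^y}\ge\mathbb E_y\big(1-e^{-g_i^y}\big).$$

Also $\Delta(S)=-\log\mathbb E_y\,e^{-\Delta^y}\le\mathbb E_y\Delta^y$. Apply (5) to each $F_y$. Since $u(1+u)$ is convex and increasing for $u\ge0$,

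$$\frac1m\sum_{i\notin S}\big(\Delta(S)-\Delta(S\cup\{i\})\big)\ge\frac{\Delta(S)(1+\Delta(S))}{18m^2}.$$

Let $E_j=\Delta-\bar g_j$ and $\alpha_j=1/(18(n-j)^2)$. Averaging over sets of size $j$ and using convexity again gives

$$E_{j+1}\le E_j\big(1-\alpha_j(1+E_j)\big).$$

If $E_k=0$ there is nothing to prove. Otherwise $0<E_j\le\Delta$ for $j\le k$, and for $j<k$,

$$\frac1{E_{j+1}}\ge\frac1{E_j}+\alpha_j\Big(1+\frac1{E_j}\Big)\ge\frac1{E_j}+\alpha_j\Big(1+\frac1\Delta\Big).$$

We have $\sum_{m=r}^nm^{-2}\ge\frac{n-r+1}{rn}$ by induction on $n\ge r$, because the right side increases by $\frac{r-1}{rn(n-1)}\le n^{-2}$ from $n-1$ to $n$. Summing the previous display over $j<k$ and taking $r=n-k+1$ gives the first bound in (6). The second follows because $k/(n(n-k+1))\le1$. □

Both lemmas use the following identity. Let $\rho=\sigma(1-\sigma)$ be the logistic density, and let $[a,b]$ denote the interval between $a$ and $b$ in either order. Up to a null set, $X_i\ne Y_i$ exactly when $z_i\in[\theta_i,T_i]$. By Fubini's theorem,

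$$\mathbb E[D_i\mid\mathbf z_{-i}]=\int_{[\theta_i,T_i]}\int_{[\theta_i,t]}\rho(t')\,dt'\,dt.\tag{15}$$

*Proof of Lemma 6.5.* Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. The binary entropy function satisfies

$$h_2(p)=\inf_{\lambda\in\mathbb R}\big(\lambda p+\log(1+e^{-\lambda})\big).\tag{16}$$

The Gibbs variational principle gives $\log\mathcal Z\ge\mathsf H(X)-\mathbb EF(X)$, so $\Delta\le\sum_i\mathbb E[z_iX_i]-\mathsf H(X)$. This link with the entropy bound of [22] was noted in [9].

Since $z_iX_i\le\lambda X_i+(z_i-\lambda)_+$ for every $\lambda$, (16) gives $\mathbb E[z_iX_i]\le\mathsf H(X_i)$. Since the $z_i$ are independent, $\mathsf H(X)=\mathsf I(X;\mathbf z)\ge\sum_i\mathsf I(X_i;z_i)$. Hence

$$\Delta\le\sum_i\mathsf H(X_i\mid z_i).$$

Put $U_i=1-e^{-|z_i-\theta_i|}$. As $\rho(t')\ge\rho(t)e^{-|t-t'|}$, the inner integral in (15) is at least $\rho(t)(1-e^{-|t-\theta_i|})$. By (4),

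$$\mathbb E\big[U_i\,\mathbb 1[X_i\ne Y_i]\big]\le g_i.$$

The density $\rho$ is symmetric and unimodal, so $\Pr(|z_i-\theta_i|\le r)\le\tanh(r/2)\le1-e^{-r}$. Thus $U_i$ stochastically dominates a uniform variable on $[0,1]$, and $\mathbb E\,e^{-\beta U_i}\le1/\beta$ for $\beta>0$.

Since $Y_i$ is a function of $z_i$, we have $\mathsf H(X_i\mid z_i)=\mathbb E\,h_2(\Pr(X_i\ne Y_i\mid z_i))$. Taking $\lambda=\beta U_i$ in (16) bounds this by $\beta g_i+1/\beta$. Optimizing over $\beta$ gives $\mathsf H(X_i\mid z_i)\le2\sqrt{g_i}$. Together with $\mathsf H(X_i\mid z_i)\le\log2$, this proves the lemma. □

*Proof of Lemma 6.6.* Define

$$\Psi=\Phi-\sum_i(z_i-\theta_i)_+,\qquad D=\Phi-\big(\mathbf z\cdot Y-F(Y)\big)\ge0 .$$

For each $y$, put

$$\psi(y)=\mathbb E[\Psi\mid Y=y]-\mathbb E\Psi,\qquad d(y)=\mathbb E[D\mid Y=y],$$

$$\gamma(y)=\sum_i\mathbb E[D_i\mid Y=y],\qquad p(y)=\Pr(X\ne Y\mid Y=y).$$

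We have $\mathcal Z=\prod_i(1+e^{-\theta_i})\,\mathbb E\,e^{\theta\cdot Y-F(Y)}$ and $\widehat{\mathcal Z}_P=\prod_i(1+e^{-\theta_i})\,e^{\mathbb E\Psi}$. Conditioning the identity $\theta\cdot Y-F(Y)=\Psi-D$ on $Y$ therefore gives

$$e^{-\Delta}=\mathbb E\,e^{\psi(Y)-d(Y)}.\tag{17}$$

*Bounding $\psi$.* As a function of $z_i$, $\Psi$ equals a constant plus

$$(z_i-T_i)_+-(z_i-\theta_i)_+=\pm\int_{[\theta_i,T_i]}\mathbb 1[z_i>t]\,dt.$$

The covariance of $\mathbb 1[z_i>t]$ and $\mathbb 1[z_i>t']$ is $\sigma(t\wedge t')(1-\sigma(t\vee t'))\le\min(\rho(t),\rho(t'))$. By symmetry in $t,t'$ and by (15), $\operatorname{Var}(\Psi\mid\mathbf z_{-i})\le2\,\mathbb E[D_i\mid\mathbf z_{-i}]$. The Efron–Stein inequality gives

$$\mathbb E\,\psi(Y)^2\le\operatorname{Var}\Psi\le2\sum_ig_i.\tag{18}$$

*Bounding $d$.* Condition on $Y=y$ throughout this step. The $z_i$ remain independent, and each is a logistic variable restricted to a half-line. Their densities are at most one, because $\rho\le\min(\sigma,1-\sigma)$.

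Given $\mathbf z_{-i}$, the event $\{X_i\ne y_i,\ D_i\le t\}$ confines $z_i$ to an interval of length $t$ on one side of $T_i$. By a union bound, $\sum_iD_i>t$ has probability at least $p-nt$. Integrating over $0\le t\le p/n$ gives

$$p^2\le2n\gamma.\tag{19}$$

Next, the quantity

$$D-D_i=\max_{x:\,x_i=y_i}\big(\mathbf z\cdot(x-y)-F(x)+F(y)\big)$$

does not depend on $z_i$. Changing $z_i$ within its half-line therefore lowers $D$ by at most the current value of $D_i$. Let $\mathbf z'$ be a conditionally independent copy of $\mathbf z$, and pass from $\mathbf z$ to $\mathbf z'$ one coordinate at a time. Each intermediate vector has the same conditional law, so $\mathbb E(D(\mathbf z)-D(\mathbf z'))_+\le\gamma$. Since $D(\mathbf z')=0$ with probability at least $1-p$, we obtain

$$(1-p)\,d\le\gamma.\tag{20}$$

Put $b=1-e^{-d}\le\min(d,1)$. By (19) and (20),

$$b=(1-p)b+pb\le\gamma+\frac{p^2}2+\frac{b^2}2\le(n+1)\gamma+\frac b2.$$

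Hence $b(y)\le2(n+1)\gamma(y)$.

*Combining the bounds.* We have $\mathbb E\psi(Y)=0$, and $\mathbb E\gamma(Y)=\sum_ig_i$ by (4). Using (17), (18) and $b\psi\le(b+\psi^2)/2$,

$$e^{-\Delta}\ge\mathbb E\big[(1-b)(1+\psi)\big]\ge1-\tfrac32\mathbb Eb-\tfrac12\mathbb E\psi^2\ge1-(3n+4)\sum_ig_i.\qquad\square$$

### 6.4 Proofs for the Worst-Case Models

Further clamping cannot decrease the gain, so we may assume that every leaf of a tree has depth exactly $k$.

*Proof of Proposition 4.1.* Let $K(x)=\min(N_A,h)\min(N_C,h)$. Its mixed second differences within a group are nonpositive, because $\min(\cdot,h)$ is concave and the other factor is nonnegative. Across the groups they are nonpositive, because the first factor decreases in $x_A$ and the second increases in $x_C$. So $K$ is submodular.

The indicator $x(z)$ of $\{j:s_j<z\}$ equals $0$, $\mathbf 1_A$ or $\mathbf 1$, with probabilities $\delta$, $1-2\delta$ and $\delta$. The function $K\ge0$ vanishes at these three points. Thus $s\in B(F)$, and by (1) it is the L-FIELD minimizer. So $G=\lambda K$, and $\Delta>0$ by (3).

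We have $0\le\ell_S(y;z)\le\lambda K(y,x(z)_{V\setminus S})$. If $z$ differs from every $s_j$, the second inequality is an equality for all small $\lambda$. By (2), (3) and dominated convergence, the gain of a tree divided by $\Delta$ tends to

$$\mathbb EK(\widetilde Y)\,/\,\mathbb EK(Y)\qquad\text{as }\lambda\to0.$$

Here $\widetilde Y$ equals $Y$ on the variables that the tree clamps on input $Y$, and equals $x(z)$ elsewhere, with $z$ independent of $Y$. For fixed $n$ there are finitely many trees, so the convergence is uniform over them.

Let $\alpha$ be the number of clamped zeros in $A$, and $\beta$ the number of clamped ones in $C$. Each clamp contributes to $\alpha+\beta$ with conditional probability $\delta$, so $\alpha+\beta$ is binomial with parameters $k$ and $\delta$. For the three values of $x(z)$, $K(\widetilde Y)$ is at most $h\beta$, $\alpha\beta$ and $h\alpha$, respectively. Therefore

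$$\mathbb EK(\widetilde Y)\le\mathbb E[\alpha\beta]+hk\delta^2.\tag{21}$$

(a) Take $h=1$ and let $\delta\to0$. Then $\mathbb EK(Y)/\delta^2\to\lfloor n^2/4\rfloor\ge(n^2-1)/4$. For a fixed set, $\alpha$ and $\beta$ are independent, so $\mathbb E[\alpha\beta]\le k^2\delta^2/4$. For a tree, $\mathbb E[\alpha\beta]\le\mathbb E\binom{\alpha+\beta}2=\binom k2\delta^2$. Both claims follow from (21) by choosing $\delta$, and then $\lambda$, small enough.

(b) Take $\delta=n^{-1/2}$ and $h=\delta n/2$. The variables $N_A(Y)$ and $N_C(Y)$ are independent binomials with means $h+o(1)$, and $h\to\infty$. Hence $\mathbb EK(Y)=(1-o(1))h^2$. Also $\mathbb E[\alpha\beta]\le\mathbb E(\alpha+\beta)^2/4\le(k^2\delta^2+k\delta)/4$. So the right side of (21), divided by $h^2$, is at most $k^2/n^2+3k/n^{3/2}$. Choosing $\lambda$ small enough for each $n$ finishes the proof. □

*Proof of Proposition 4.2.* Suppose that $m\ge1$ variables are free. The signs of their perturbations are uniform and independent of the magnitudes. With probability $1/2$ the sign vector has the wrong parity, and the maximizer either pays $4$ or flips the coordinate of smallest magnitude. Thus the log-bound is $m\log2-b_m$, where

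$$b_m=\tfrac12\,\mathbb E\min(4,|z_1|,\dots,|z_m|)=\tfrac12\int_0^4v(t)^m\,dt,\qquad v(t)=2\sigma(-t).$$

For $t\ge0$ we have $-v'=v\sigma\ge v/2$. Changing variables gives $b_n\le1/n$ and

$$b_m-b_n\le\int_0^1(v^{m-1}-v^{n-1})\,dv=\frac1m-\frac1n .$$

Since $\mathcal Z=2^{n-1}(1+e^{-4})$ and $n\ge2$,

$$\Delta=\log2-\log(1+e^{-4})-b_n\in[1/6,\ \log2].$$

For $k<n$, every tree of depth $k$ has gain

$$b_{n-k}-b_n\le\frac k{n(n-k)}\le\frac{12k}{n(n-k+1)}\Delta.$$

For $k=n$ the claim is trivial.

For independent blocks, both $\mathcal Z$ and $\widehat{\mathcal Z}_P$ factorize, so the errors add and $r/6\le\Delta\le r\log2$. A single clamp affects one block, of size $m=n/r$. Its gain is at most $1/(m(m-1))\le2r^2/n^2\le72\Delta^2/n^2$. □
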